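# Limits of convex relaxations for non-negative factorizations of low-rank matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the gauge function that measures the cheapest decomposition of a matrix into non-negative rank-one factors, together with the semidefinite relaxations proposed for it by Bach. Without sign constraints, such relaxations lose at most a factor $k$ on matrices of rank $k$. In this paper, we show that with sign constraints, and factors measured in the $\ell_2$-norm, the worst-case loss on matrices with $n$ rows and fixed rank $k$ lies between $n^{1/2-C/\sqrt k}$ and $n^{1/2-c/\sqrt k}$ for large $n$, where $c$ and $C$ are absolute constants. The analogous result holds for all $\ell_p$-norms with $1<p<\infty$, and the lower bound extends to $p=\infty$. As a second contribution, we show that the worst-case relative error in approximating a non-negative rank-$k$ matrix by $r$ non-negative factors decays as a power of $r$, with an exponent of order exactly $1/\sqrt k$.

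## 1 Introduction

A standard way to convexify a structured factorization $X=UV^\top$ is to allow any number of rank-one terms and to minimize their total size. The optimal value is a gauge function of $X$. Bach [1] gave semidefinite lower bounds on these gauges, with two kinds of guarantees: a constant ratio for diagonal constraints, following [12], and a ratio $\min\{n,d\}$ for $n\times d$ matrices in a more general setting. Non-negative matrix factorization (NMF) is a motivating example in that work, but neither guarantee covers it. The difficulty is pointed out in [1, Section 5.1], while [1, Section 4.2] mentions guarantees for non-negative $\ell_\infty$-balls without giving a ratio.

In this paper, we determine which guarantees are possible on low-rank inputs. Let both factors range over the non-negative part of the $\ell_p$-ball, and let $1/p+1/q=1$. Denote by $\kappa_p(n,k)$ the largest ratio between the gauge and its relaxation on non-negative matrices with $n$ rows and rank at most $k$. Writing a matrix as the sum of its rows gives the trivial bound $\kappa_p(n,k)\le kn^{1/q}$ (Section 2). We prove that for $1<p<\infty$,
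$$
\frac{n^{1/q-C/\sqrt k}}{(C\log n)^{C}}\ \le\ \kappa_p(n,k)\ \le\ C_k\,n^{1/q-c/(pq\sqrt k)}. \tag{1}
$$
The lower bound is proved in Section 3. It also holds for $p=\infty$, and for the tightest relaxation in the family of [1]. The upper bound is proved in Section 5. Thus (a) no dimension-independent guarantee exists, even at fixed large rank, (b) at rank $\log^2 n$ the trivial bound is optimal up to logarithmic factors, and (c) at fixed rank its exponent can be lowered by an amount of order $1/\sqrt k$, and no more.

The upper bound comes from a result on approximate NMF, presented in Section 4. Let $e_p(r,k)$ be the worst-case relative error of the best approximation by $r$ non-negative rank-one factors, over non-negative matrices of rank at most $k$ and of any size. Polyhedral approximation of convex bodies [4] leads to errors $r^{-a}$ with $a$ of order $1/k$. We show that for $1\le p<\infty$, $k$ above an absolute constant, and $r$ large,
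$$
r^{-C/\sqrt k}\ \le\ e_p(r,k)\ \le\ C_k\,r^{-c/(p\sqrt k)}. \tag{2}
$$

For $p=2$, the gauge is the non-negative nuclear norm of Fawzi and Parrilo [5], and the relaxation is their doubly non-negative bound. The closest separation we know of is due to Kwan, Sauermann and Zhao [10], who construct matrices with rank $n^{o(1)}$ and non-negative rank $n^{1-o(1)}$. Our examples have fixed rank and are built from squared inner products. The obstruction we use, that averaging over hyperplanes is smoothing, appears in qualitative form in work on the classical simulation of quantum communication [2, 3]. Here it is made quantitative and transferred to matrices of nearly minimal size.

Our upper bound borrows two ideas from work on the log-rank conjecture: the use of discrepancy to find large constant submatrices [11], and the rank-halving recursion of [13]. The nearest result is [8, Theorem 1.12], which finds a zero submatrix of density $2^{-O(\sqrt k)}$ in a non-negative matrix with mean at most $1/2$ and no entries in $(0,1)$. Our matrices have no such gap, and their small entries may be rare.

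**Notation.** For a matrix $X$, $\|X\|_p$ is the entrywise $\ell_p$-norm, and $X\ge0$ is meant entrywise. The non-negative rank $\operatorname{rank}_+(X)$ is the least number of non-negative rank-one matrices that sum to $X$. We always take $1/p+1/q=1$. The letters $c,C$ denote positive absolute constants, and $C_k$ a constant depending only on $k$. Their values may change between occurrences, while $C_1$ and $C_2$ are fixed absolute constants.

## 2 Review of decomposition gauges and their relaxations

**Gauges.** For a non-negative $X\in\mathbb R^{n\times d}$ and $p\in[1,\infty]$, let
$$
\Theta_p^+(X)=\inf\Big\{\sum_l\|u_l\|_p\|v_l\|_p\ :\ X=\sum_l u_lv_l^\top,\ \ u_l\ge0,\ v_l\ge0\Big\}.
$$
Let $\Theta_p(X)$ be the same infimum without sign constraints. The gauge $\Theta_\infty^+$ is also the one obtained when both factors are $\{0,1\}$-valued.

**Relaxations.** Following [1, Table 1 and Section 5.1], let
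$$
\Omega_p(X)=\inf\Big\{\tfrac12\gamma_{\mathcal C}(M)+\tfrac12\gamma_{\mathcal C}(N)\ :\ \begin{pmatrix}M&X\\X^\top&N\end{pmatrix}\succcurlyeq0\Big\}, \tag{3}
$$
where $\gamma_{\mathcal C}(M)=\inf\{t\ge0: M\in t\,\mathcal C\}$. In each dimension, $\mathcal C$ consists of the positive semidefinite matrices $M\ge0$ satisfying

- $\|\operatorname{diag}M\|_{p/2}\le1$, if $p\ge2$;
- $\|M\|_p\le1$ and $\operatorname{tr}M\le1$, if $p\le2$.

Replacing $\mathcal C$ by the convex hull of $\{uu^\top:u\ge0,\ \|u\|_p\le1\}$ gives the tightest relaxation in [1], which we denote by $\widetilde\Theta_p$.

**Worst-case quantities.** We define
$$
\kappa_p(n,k)=\sup_X\frac{\Theta_p^+(X)}{\Omega_p(X)},\qquad 
e_p(r,k)=\sup_X\ \inf_{\operatorname{rank}_+(Y)\le r}\frac{\|X-Y\|_p}{\|X\|_p}.
$$
Both suprema are over non-zero $X\ge0$ of rank at most $k$. In the first, $X$ has $n$ rows and any number of columns. In the second, its size is arbitrary.

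The next proposition collects elementary facts. For $p=2$, part (c) is in [5].

**Proposition 1.** *Let $X\in\mathbb R^{n\times d}$ be non-negative, of rank at most $k$. Then:*

*(a) $\Omega_p(X)\le\widetilde\Theta_p(X)\le\min\{\Theta_p^+(X),\,4\Theta_p(X)\}$;*

*(b) $\|X\|_p\le\Theta_p(X)\le k\,\Omega_p(X)$;*

*(c) $\Theta_p^+(X)\le\operatorname{rank}_+(X)^{1/q}\|X\|_p\le n^{1/q}\|X\|_p$;*

*(d) there are $a,b\ge0$ such that $X\le ab^\top$ and $\|a\|_p\|b\|_p\le k\|X\|_p$.*

**Proof.** (a) The first inequality follows from an inclusion of sets. Suppose $X=\sum_l\pm u_lv_l^\top$, with $u_l,v_l\ge0$ scaled to have equal norms. Then $M=\sum_l u_lu_l^\top$ and $N=\sum_l v_lv_l^\top$ show that $\widetilde\Theta_p(X)\le\sum_l\|u_l\|_p\|v_l\|_p$. Any signed decomposition takes this form after splitting its vectors into positive and negative parts, which multiplies the cost by at most four.

(b) The first inequality is the triangle inequality. By Auerbach's lemma, there are at most $k$ pairs $(g_l,f_l)$ with $\|g_l\|_p=\|f_l\|_q=1$ such that $x=\sum_l(f_l^\top x)g_l$ on the column space of $X$. Thus $X=\sum_l g_l(X^\top f_l)^\top$. If $(M,N)$ is feasible in (3) and $\|f\|_q\le1$, then
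$$
f_l^\top Xf\le\tfrac12 f_l^\top Mf_l+\tfrac12f^\top Nf\le\tfrac12\|M\|_p+\tfrac12\|N\|_p.
$$
Moreover $\|M\|_p\le\gamma_{\mathcal C}(M)$, using $M_{ij}^2\le M_{ii}M_{jj}$ when $p\ge2$. Hence $\|X^\top f_l\|_p\le\Omega_p(X)$.

(c) Every non-negative decomposition satisfies $\big\|(\|u_l\|_p\|v_l\|_p)_l\big\|_p\le\|X\|_p$. Apply Hölder's inequality, and note that $\operatorname{rank}_+(X)\le n$.

(d) Take $a=\sum_l|g_l|$, and let $b_j$ be the $\ell_p$-norm of the $j$-th column of $X$. ∎

The proof of (b) does not use the entrywise constraints on $X$, $M$ and $N$. The signed relaxation therefore loses at most a factor $k$, and the dependence on $n$ in (1) is entirely due to positivity.

## 3 Lower bounds from squared inner products

In this section, $m\ge12$ and $n\ge2$ are integers, and $\mu$ is the uniform distribution on $[-1,1]^m$. We set
$$
L=m\,n^{1/m},\qquad\delta=L^{-25},\qquad\tau=\delta^7,\qquad
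\psi(z)=\delta^{-3}1_{|z|\le\delta}-\delta\,\tau^{-3}1_{|z|\le\tau}.
$$
Note that $|\psi|\le L^{500}$ and $\log n\le L$.

### 3.1 A test function

The kernel $(x^\top y)^2$ gives mass of order $\delta^3$ to the region $|x^\top y|\le\delta$, and is positively correlated with $\psi(x^\top y)$. A large product set cannot imitate this. If it nearly avoids the region of width $\tau$, it gives much less than $\delta^3$ to the region of width $\delta$.

**Proposition 2.** *Let $B\subset[-1,1]^m$ be measurable with $\mu(B)\ge1/n$. Then the set*
$$
A=\big\{x\in[-1,1]^m:\ \mathbb E[\psi(x^\top y)\mid y\in B]>m^{-3}\big\}
$$
*satisfies $\mu(A)<1/n$.*

**Proof.** Assume $\mu(A)\ge1/n$. Throughout, $y$ is uniform on $B$, and $P_x(s)=\mathbb P(|x^\top y|\le s)$. Since $\mathbb E\psi(x^\top y)>0$ for $x\in A$, we have
$$
P_x(\tau)\le\tau^3\delta^{-4}\quad\text{for all }x\in A. \tag{4}
$$

*Two nearby points with a smooth marginal.* Let $x,h$ be independent with law $\mu$, and let $\mathcal E$ be the event that both $x$ and $x'=x+\delta h$ lie in $A$. Cut $[-1,1]^m$ into at most $(3/\delta)^m$ cubes of side at most $\delta$. By Cauchy–Schwarz, the pairs in $A^2$ lying in a common cube have Lebesgue measure at least $(2^m/n)^2(\delta/3)^m$. The pair $(x,x')$ has density $(4\delta)^{-m}$ there. Hence $\mathbb P(\mathcal E)\ge3^{-m}n^{-2}$.

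Let $\varphi$ be the characteristic function of $y$. By Plancherel's theorem, $\int|\varphi|^2\le\pi^mn$. For non-zero $\xi\in\mathbb R^2$, the vector $\xi_1x+\xi_2h$ has density at most $(2\|\xi\|_\infty)^{-m}$, so
$$
\mathbb E|\varphi(\xi_1x+\xi_2h)|^2\le n\,(2/\|\xi\|_\infty)^m.
$$
Using Cauchy–Schwarz, $|\varphi|\le1$ and $m\ge12$, we get
$$
\mathbb E\big[\,|\varphi(\xi_1x+\xi_2h)|\ \big|\ \mathcal E\big]
\le\min\Big\{1,\Big(\frac{6n^{3/m}}{\|\xi\|_\infty}\Big)^{m/2}\Big\}
\le\min\Big\{1,\Big(\frac{L^3}{\|\xi\|_\infty}\Big)^{6}\Big\}.
$$
Multiply by $\|\xi\|_\infty^3$ and integrate over $\mathbb R^2$. We may then fix $(x,h)\in\mathcal E$ such that
$$
\int\|\xi\|_\infty^3\,|\varphi(\xi_1x+\xi_2h)|\,d\xi\le10L^{15}.
$$
By Fourier inversion, $(x^\top y,h^\top y)$ has a three times continuously differentiable density $G(z,u)\ge0$. It vanishes for $|u|>m$, and $|\partial_z^2G|$ and $|\partial_z^3G|$ are at most $L^{15}$.

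*Interpolation.* Fix $|z|\le\delta$, $t\in[0,\tau]$ and $|u|\le m$, and consider the nodes
$$
z_1=t-\tau,\qquad z_2=t,\qquad z_3=t-\delta u.
$$
Their distances to $z$ are at most $2\delta$, $2\delta$ and $2m\delta$.

If $|u|\ge\delta$, then $z_3$ is at distance at least $\delta^2/2$ from the other two nodes. Quadratic Lagrange interpolation of $G(\cdot,u)$, evaluated at $z$, has coefficients bounded by $8m/\tau$ and remainder at most $2mL^{15}\delta^3$. If $|u|<\delta$, linear interpolation at $z_1,z_2$ has coefficients bounded by $2\delta/\tau$ and remainder at most $2L^{15}\delta^2$. In both cases,
$$
G(z,u)\le\frac{8m}{\tau}\sum_{i=1}^3G(z_i,u)+2mL^{15}\delta^3+2L^{15}\delta^2\,1_{|u|<\delta}.
$$

When integrated over $t$ and $u$, the terms $G(z_1,u)$ and $G(z_2,u)$ add up to $P_x(\tau)$. The term $G(z_3,u)$ gives at most $P_{x'}(\tau)$, because $x'^\top y=x^\top y+\delta h^\top y$. Averaging over $t$ and integrating over $u$ and $z$, we obtain
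$$
P_x(\delta)\le\frac{16m\delta}{\tau^2}\big(P_x(\tau)+P_{x'}(\tau)\big)+16m^2L^{15}\delta^4.
$$
With (4), this gives
$$
\mathbb E\psi(x^\top y)\le\delta^{-3}P_x(\delta)\le32m\delta+16m^2L^{-10}\le m^{-3},
$$
which contradicts $x\in A$. ∎

### 3.2 A finite certificate

We now sample $n$ rows and $n$ columns. The aim is a matrix $W$ that is well correlated with $X$, but on which no non-negative rank-one factor does much better than a single row or column could.

**Proposition 3.** *There is an absolute constant $C_1$ with the following property. If $n\ge L^{C_1}$, there are $X\in[0,1]^{n\times n}$ and $W\in\mathbb R^{n\times n}$ such that:*

*(a) $\operatorname{rank}X\le m^2$, and $\Theta_p(X)\le n^{2/p}$ for all $p\in[1,\infty]$;*

*(b) $\operatorname{tr}W^\top X\ge n^2$ and $\|W\|_\infty\le L^{C_1}$;*

*(c) $u^\top Wv\le L^{C_1}\big(\|u\|_1\|v\|_\infty+\|u\|_\infty\|v\|_1\big)$ for all $u,v\ge0$.*

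**Proof.** Draw $x_1,\dots,x_n,y_1,\dots,y_n$ independently from $\mu$, and let
$$
X_{ij}=m^{-2}(x_i^\top y_j)^2,\qquad W_{ij}=20m^3\big(\psi(x_i^\top y_j)-5m^{-3}\big).
$$
Expanding the square writes $X$ as an average of $m^2$ matrices of rank at most one with entries in $[-1,1]$. This gives (a). We also have $\|W\|_\infty\le L^{505}$.

Let $f$ be the density of $z=x_1^\top y_1$. Given $x_1$, the variable $z$ is a sum of independent centered uniform variables. Its conditional density is therefore even, non-increasing on $\mathbb R_+$, and at most $1/(2\|x_1\|_\infty)$. This last bound has mean $m/(2m-2)\le1$, so $f\le1$. Since $|z|\le m$, we have $1\le2\delta+2mf(\delta)$, and so $f\ge1/(4m)$ on $[-\delta,\delta]$. As $\mathbb Ez^2=m/9$,
$$
\mathbb E[W_{ij}X_{ij}]\ge20m\Big(\frac1{6m}-\delta-\frac5{9m^2}\Big)\ge2.
$$
The variance of $n^{-2}\operatorname{tr}W^\top X$ is at most $2L^{1010}/n$. By Chebyshev's inequality, (b) holds with probability at least $1/2$ once $C_1\ge1011$.

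By Proposition 2, we may apply Lemma 6 in Appendix A with $\varepsilon=m^{-3}$. With probability at least $7/8$, the sum of $W$ over $I\times J$ is non-positive whenever $|I|,|J|\ge L^C$. On this event, for $C_1$ large enough, all sets $I,J$ satisfy
$$
1_I^\top W1_J\le L^{C_1}(|I|+|J|).
$$
Apply this to $I=\{i:u_i>s\}$ and $J=\{j:v_j>t\}$, and integrate over $s\in[0,\|u\|_\infty]$ and $t\in[0,\|v\|_\infty]$. This gives (c). The two events intersect, which completes the proof. ∎

### 3.3 Consequences

**Proposition 4.** *Let $p\in[1,\infty]$.*

*(a) For all $k\ge1$ and $n\ge3$, we have $\kappa_p(n,k)\ge n^{1/q-C/\sqrt k}/(C\log n)^C$. This remains true if the supremum is restricted to square matrices and $\Omega_p$ is replaced by $\widetilde\Theta_p$.*

*(b) If $k\ge C$ and $r\ge C_k$, then $e_p(r,k)\ge r^{-C/\sqrt k}$.*

**Proof.** (a) The ratio is always at least one, so we may assume $k\ge144$. Take $m=\min\{\lfloor\sqrt k\rfloor,12\lceil\log n\rceil\}$, so that $L\le Cn^{2/\sqrt k}\log n$. It suffices to obtain a ratio of at least $n^{1/q}/(8L^{C_1})$, which is trivial if $n<L^{C_1}$.

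Otherwise, take $X,W$ from Proposition 3. For $u,v\ge0$, we have $u^\top Wv\le2L^{C_1}n^{1/q}\|u\|_p\|v\|_p$. Summing over a non-negative decomposition of $X$ gives
$$
\Theta_p^+(X)\ge\frac{n^2}{2L^{C_1}n^{1/q}}=\frac{n^{1/q}}{2L^{C_1}}\,n^{2/p}.
$$
On the other hand, $\Omega_p(X)\le\widetilde\Theta_p(X)\le4n^{2/p}$ by Proposition 1(a).

(b) Take $X,W$ from Proposition 3, and suppose that $\operatorname{rank}_+(Y)\le r$ and $\|X-Y\|_p\le\frac12L^{-C_1}\|X\|_p$. By Hölder's inequality, $\|X-Y\|_1\le\frac12L^{-C_1}n^2$.

Replace by zero each column of $Y$ whose sum exceeds $2n$, and then do the same for rows. This increases neither $\|X-Y\|_1$ nor the non-negative rank. Each non-negative term $uv^\top$ of $Y$ now has $\|u\|_1\|v\|_\infty\le2n$ and $\|u\|_\infty\|v\|_1\le2n$. Therefore $n^2/2\le\operatorname{tr}W^\top Y\le4nrL^{C_1}$, that is,
$$
r\ge n/(8L^{C_1}). \tag{5}
$$
Choose $m=\lfloor\sqrt k\rfloor\ge4C_1$ and $n=r^2$. For large $r$, we have $L^{C_1}\le m^{C_1}\sqrt r<r/8$. Thus Proposition 3 applies and (5) fails. Hence $e_p(r,k)\ge\frac12L^{-C_1}\ge r^{-3C_1/m}$ for large $r$. ∎

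Taking $Y=X$ in (5) shows that $n\times n$ matrices of fixed rank $k$ can have non-negative rank at least $n^{1-C/\sqrt k}$. By [10, Lemma 2.4], this rules out the $O(\sqrt n)$ bound on extension complexity in fixed dimension that is tentatively suggested in [10].

## 4 Obtaining non-negative decompositions with few factors

We now show that the order $1/\sqrt k$ in these examples is the worst possible. A low-rank matrix is easy to factorize away from its small entries. We will enclose the small entries in few submatrices, rescale these, and repeat.

In Lemmas 1, 3, 4 and 5, $X$ has entries in $[0,1]$ and rank at most $k$, and $\mu$ is a product probability measure with positive weights on its index set. A *rectangle* $R$ is a product of a set of rows and a set of columns. We write $X_R$ for the corresponding submatrix and $\mu_R$ for the conditional measure, which is again a product measure. A *strip* of $R$ is a subrectangle that contains all rows or all columns of $R$. The complement of a strip in $R$ is a rectangle.

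### 4.1 Finding a rectangle of small entries

We use two standard facts. The first is Grothendieck's inequality [9]: for a real matrix $D$ and vectors $a_i,b_j$ in a Euclidean unit ball,
$$
\Big|\sum_{ij}D_{ij}\,a_i^\top b_j\Big|\le2\max_{u_i,v_j\in\{-1,1\}}|u^\top Dv|.
$$
The second concerns a matrix $H$ viewed as a kernel with respect to a product probability measure $\nu$. Its nuclear norm is at most $\sqrt{\operatorname{rank}H}\,\|H\|_{L_2(\nu)}$. Its singular value decomposition gives $H_{ij}=a_i^\top b_j$, with $\mathbb E_\nu\|a_i\|_2^2$ and $\mathbb E_\nu\|b_j\|_2^2$ both equal to this nuclear norm.

**Lemma 1.** *Let $\sigma,\rho\in(0,1]$ and $s\ge1$. Assume that $X=X_1+X_2$, with $\operatorname{rank}X_1\le s$, $\operatorname{rank}X_2\le k$ and $\|X_2\|_\infty\le\sigma$. If $Z=\{(i,j):X_{ij}\le\sigma\}$ has measure at least $\rho$, then there is a rectangle $S$ such that*
$$
\|X_S\|_\infty\le16k\sigma,\qquad\mu(S)\ge\tfrac14(\rho\sigma/2)^{2^{18}\sqrt s}.
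$$

**Proof.** Let $\alpha=2^{-18}/\sqrt s$. For a non-empty rectangle $R$, let $t_R=(\mathbb E_{\mu_R}X_{ij}^2+\sigma^2)^{1/2}\in[\sigma,2]$. Choose $R$ maximizing
$$
\mu_R(Z)\,\mu(R)^\alpha/t_R.
$$
Comparison with the whole index set gives $\mu(R)^\alpha\ge\rho\sigma/2$.

Write $t=t_R$, and define four probability measures on $R$:
$$
\nu=\mu_R,\qquad\lambda=\nu(\,\cdot\mid Z),\qquad\pi_{ij}=\frac{X_{ij}^2+\sigma^2}{t^2}\,\nu_{ij},\qquad\omega=\frac{\pi+\nu}2.
$$
A non-empty subrectangle $S$ has $\mu_S(Z)=\nu(Z)\lambda(S)/\nu(S)$ and $t_S^2=t^2\pi(S)/\nu(S)$. The maximality of $R$ thus gives
$$
\lambda(S)\le\pi(S)^{1/2}\,\nu(S)^{1/2-\alpha}. \tag{6}
$$
For $0<x\le1$, we have $x^{1/2-\alpha}-x^{1/2}\le\alpha x^{1/4}\log(1/x)\le2\alpha$. Hence (6) implies $\lambda(S)\le\omega(S)+2\alpha$. Since $R\setminus S$ is a disjoint union of two rectangles, $|\lambda(S)-\omega(S)|\le4\alpha$. A pair of sign vectors splits $R$ into four rectangles, so Grothendieck's inequality gives, for arbitrary vectors,
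$$
\Big|\sum_{ij}(\omega_{ij}-\lambda_{ij})\,a_i^\top b_j\Big|\le32\alpha\,\max_i\|a_i\|_2\,\max_j\|b_j\|_2. \tag{7}
$$

We claim that $t<8\sqrt k\,\sigma$. Suppose not. The nuclear norm of $X_R$ with respect to $\nu$ is then at most $\sqrt s(t+\sigma)+\sqrt k\sigma\le2\sqrt s\,t$. Write $X_{ij}=a_i^\top b_j$ accordingly. Let $G$ be the rectangle formed by the rows and columns whose vectors have squared norm at most $2^9\sqrt s\,t$.

The excluded rows form a strip of $\nu$-measure at most $2^{-8}$, and hence of $\lambda$-measure at most $1/4$ by (6). The same holds for columns. So $\lambda(G)\ge1/2$, and (6) gives $\pi(G)\ge1/4$. Now $\omega_{ij}\ge\nu_{ij}X_{ij}/t$. Because $X$ is non-negative, we deduce
$$
\sum_G(\omega_{ij}-\lambda_{ij})X_{ij}\ \ge\ \frac1t\sum_G\nu_{ij}X_{ij}^2-\sigma\ \ge\ \frac t4-\frac{\sigma^2}t-\sigma\ \ge\ \frac{7t}{64}.
$$
By (7), with the excluded vectors set to zero, the same sum is at most $2^{14}\alpha\sqrt s\,t=t/16$. This contradiction proves the claim.

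The nuclear norm of $X_R$ is therefore at most $\sqrt k\,t\le8k\sigma$. Factor $X_R$ accordingly, and let $S$ consist of the rows and columns whose vectors have squared norm at most $16k\sigma$. Then $\|X_S\|_\infty\le16k\sigma$, and $\nu(S)\ge1/4$ by Markov's inequality. ∎

### 4.2 Covering most small entries

If a matrix has a zero block, then one of the two strips through this block has at most half the rank [13]. Our blocks are only approximately zero, so we use determinants in place of rank.

For $\sigma>0$, let $\Delta_\sigma(H)$ be the largest absolute value of a minor of $H/\sigma$, where the empty minor equals one. This quantity does not increase when $\sigma$ grows or when $H$ is replaced by a submatrix. Part (a) below is the maximal-volume argument of [7].

**Lemma 2.** *Let $\operatorname{rank}H\le k$.*

*(a) For $\sigma'>\sigma$, we can write $H=H_1+H_2$ with*
$$
\operatorname{rank}H_1\le\frac{\log\Delta_\sigma(H)}{\log(\sigma'/\sigma)},\qquad\operatorname{rank}H_2\le k,\qquad\|H_2\|_\infty\le\sigma'.
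$$

*(b) If a block satisfies $\|H_{A,B}\|_\infty\le16k\sigma$, then $\Delta_\sigma(H_{A,:})\,\Delta_\sigma(H_{:,B})\le C_k\Delta_\sigma(H)$.*

**Proof.** (a) Let $H_{I,J}$ attain $\Delta_{\sigma'}(H)$, and let $s$ be its order. Then $\Delta_\sigma(H)\ge(\sigma'/\sigma)^s$. Put $H_1=H_{:,J}H_{I,J}^{-1}H_{I,:}$, with $H_1=0$ if $s=0$. The matrix $H_2=H-H_1$ is a Schur complement padded with zeros, so it has rank at most $k$. Up to sign, its non-zero entries are minors of order $s+1$ divided by $\det H_{I,J}$. By maximality, they are at most $\sigma'$ in absolute value.

(b) Let $H'$ be obtained by setting the block to zero. Then $\operatorname{rank}H'\le2k$, so only minors of order at most $2k$ matter. The determinant of a sum of two matrices is a signed sum of products of complementary minors of the summands. Thus passing between $H$ and $H'$ changes each of the three values of $\Delta_\sigma$ by a factor of at most $C_k$.

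A non-zero minor of $H'_{A,:}$ avoids the columns $B$, and a non-zero minor of $H'_{:,B}$ avoids the rows $A$. Up to sign, their product is a block-triangular minor of $H'$. The inequality therefore holds for $H'$ with constant one. ∎

**Lemma 3.** *There are an absolute constant $C_2\ge1$ and a number $\varepsilon_*(k)>0$ such that the following holds for $0<\rho\le\varepsilon\le\varepsilon_*(k)$. The index set has a partition into at most $\rho^{-C_2\sqrt k}$ rectangles, some of which are marked, such that:*

*(a) $X\le\varepsilon$ on every marked rectangle;*

*(b) the entries $X_{ij}\le\varepsilon^3$ outside the marked rectangles have total measure at most $\rho$.*

**Proof.** Let $Z=\{(i,j):X_{ij}\le\varepsilon^3\}$. For $l\ge0$, define
$$
\sigma_l=\varepsilon^{2+(4/5)^l},\qquad h_l=4k(3/5)^l,\qquad s_l=20k(3/4)^l.
$$
We say that $R$ has *level* $l$ if $\Delta_{\sigma_l}(X_R)\le\varepsilon^{-h_l}$. Subrectangles inherit this property. The whole index set has level $0$, since $k!\,\varepsilon^{-3k}\le\varepsilon^{-4k}$ for small $\varepsilon$. Let $T$ be the first index with $h_T\le1$. On a rectangle of level $T$, all entries are at most $\sigma_T/\varepsilon\le\varepsilon$.

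*One strip.* Suppose that $R$ has level $l<T$ and $\mu_R(Z)\ge\rho^2$. We have $\log(\sigma_{l+1}/\sigma_l)=\frac15(4/5)^l\log(1/\varepsilon)$. By Lemma 2(a), we may therefore apply Lemma 1 to $X_R$ with $s=s_l\ge1$ and $\sigma=\sigma_{l+1}\ge\varepsilon^3\ge\rho^3$. We obtain $S\subset R$ with
$$
\|X_S\|_\infty\le16k\sigma_{l+1},\qquad\mu_R(S)\ge\rho^{2^{21}\sqrt{s_l}}.
$$
By Lemma 2(b), one of the two strips of $R$ through $S$ has $\Delta_{\sigma_{l+1}}\le C_k\varepsilon^{-h_l/2}$. Since $h_l>1$, this is at most $\varepsilon^{-h_{l+1}}$ when $\varepsilon_*(k)$ is small enough. That strip has level $l+1$.

*The partition.* Given $R$ of level $l<T$, repeatedly remove such a strip from the remaining rectangle $R'$, as long as $\mu(R'\cap Z)\ge\rho^2\mu(R)$. This condition ensures both $\mu_{R'}(Z)\ge\rho^2$ and $\mu(R')\ge\rho^2\mu(R)$. Each removed strip thus has measure at least $\rho^{2+2^{21}\sqrt{s_l}}\mu(R)$. Counting the final remainder, $R$ is cut into at most $\rho^{-2^{22}\sqrt{s_l}}$ pieces.

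Start from the whole index set, treat the removed strips recursively, and mark those reached at level $T$. The bound on the number of rectangles follows from $\sum_l\sqrt{s_l}\le34\sqrt k$. At each level, the final remainders meet $Z$ in total measure at most $\rho^2$. Since $T\rho^2\le\rho$ for small $\varepsilon_*(k)$, we obtain (b). ∎

### 4.3 Recursive decomposition

The non-negative factors themselves come from a simple grid.

**Lemma 4.** *For $0<\varepsilon\le1$, the index set has a partition into at most $(4k/\varepsilon)^k$ rectangles $R$, each satisfying $\|X_R\|_\infty\le\varepsilon$ or $\operatorname{rank}_+(X_R)\le2^k$.*

**Proof.** Among the columns of $X$, choose a basis of the column space with maximal volume. By Cramer's rule, $X_{ij}=x_i^\top y_j$ with $x_i\in[0,1]^k$ and $\|y_j\|_\infty\le1$. Cut $[0,1]^k$ into $\lceil k/\varepsilon\rceil^k$ equal cubes, and group the rows accordingly.

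For each cube, split the columns according to whether $x\mapsto x^\top y_j$ is non-negative on the whole cube. For the columns where it is, writing each $x_i$ as a convex combination of the $2^k$ vertices gives a non-negative factorization. For the other columns, this function takes a negative value and varies by at most $\varepsilon$ on the cube, so the entries are at most $\varepsilon$. ∎

This grid has exponent $k$. We therefore use it only once the uncovered small entries are rare enough to compensate for its size. Define the *weight* of a rectangle as $w(R)=\mu(R)\|X_R\|_\infty$, and let
$$
\theta=1/(18C_2\sqrt k).
$$

**Lemma 5.** *The index set has a partition into at most $C_k$ rectangles, some of which are marked, such that $\operatorname{rank}_+(X_R)\le2^k$ for every unmarked $R$, and*
$$
\sum_{R\text{ marked}}w(R)^{1-\theta}\le\tfrac12.
$$

**Proof.** Fix $\varepsilon=\min\{\varepsilon_*(k),1/(16k)\}$. Let $\varepsilon_l=\varepsilon^{3^l}$ and $\rho_l=\varepsilon^{6^l}$, and let $T$ be the least integer with $2^T\ge2k$.

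Start with the whole index set, unmarked. At each stage $l=0,\dots,T-1$, apply Lemma 3 with parameters $(\varepsilon_l,\rho_{l+1})$ to every unmarked rectangle, using its conditional measure. At stage $T$, apply Lemma 4 with parameter $\varepsilon_T$ to every unmarked rectangle, and mark the pieces on which $X\le\varepsilon_T$. The remaining pieces have non-negative rank at most $2^k$.

Stage $l$ cuts a rectangle into at most $\rho_{l+1}^{-C_2\sqrt k}$ pieces. For the last stage, this follows from $(4k/\varepsilon_T)^k\le\varepsilon_T^{-2k}\le\rho_T^{-1}$. After stage $l$, the number of rectangles is thus at most
$$
N_l=(\rho_1\cdots\rho_{l+1})^{-C_2\sqrt k}\le\rho_l^{-8C_2\sqrt k}.
$$

The rectangles marked at stage $l$ have total weight at most $\rho_l$. For $l=0$, this holds because their entries are at most $\varepsilon=\rho_0$. For $l\ge1$, they consist of entries at most $\varepsilon_l=\varepsilon_{l-1}^3$ that were left unmarked at stage $l-1$. Their total measure is then at most $\rho_l$, by Lemma 3(b).

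By Hölder's inequality, stage $l$ contributes at most $N_l^\theta\rho_l^{1-\theta}\le\rho_l^{1/2}$ to the sum in the statement. Finally, $\sum_l\rho_l^{1/2}\le1/2$. ∎

We can now prove the upper bound in (2). The approximation is exact on a set of entries and zero elsewhere, so the residual is non-negative.

**Proposition 5.** *Let $X\ge0$ have rank at most $k$, and let $p\in[1,\infty)$ and $r\ge1$. There is a matrix $Y$, obtained from $X$ by setting some entries to zero, such that*
$$
\operatorname{rank}_+(Y)\le r,\qquad\|X-Y\|_p\le C_k\,r^{-\theta/p}\,\|X\|_p.
$$

**Proof.** First assume that $X$ has entries in $[0,1]$, and let $\mu$ be any product probability measure with positive weights. Fix $\eta>0$ and mark the whole index set. As long as the current partition has a marked rectangle $R$ with $w(R)>\eta$, split it by applying Lemma 5 to $X_R/\|X_R\|_\infty$ and $\mu_R$. Its marked children $S$ satisfy
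$$
\sum_Sw(S)^{1-\theta}\le\tfrac12\,w(R)^{1-\theta}.
$$
The process therefore terminates, and the sum of $w^{1-\theta}$ over all rectangles ever marked is at most $2$. It follows that at most $2/\eta$ rectangles are split, and that the marked rectangles left at the end have total weight at most $2\eta^\theta$.

Let $Y$ be zero on these rectangles and equal to $X$ elsewhere. Then $\operatorname{rank}_+(Y)\le C_k/\eta$. Choosing $\eta$ so that this bound equals $r$ gives
$$
\mathbb E_\mu(X_{ij}-Y_{ij})\le C_k\,r^{-\theta}. \tag{8}
$$

In the general case, discard zero rows and columns, and take $a,b$ from Proposition 1(d). Apply the construction to $X'_{ij}=X_{ij}/(a_ib_j)\in[0,1]$, with $\mu_{ij}$ proportional to $a_i^pb_j^p$. Call the result $Y'$, and put $Y_{ij}=a_ib_jY'_{ij}$. Since $0\le X'-Y'\le1$, (8) gives
$$
\|X-Y\|_p^p\le\|a\|_p^p\|b\|_p^p\ \mathbb E_\mu(X'_{ij}-Y'_{ij})\le C_k\,k^p\,r^{-\theta}\,\|X\|_p^p.\qquad∎
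$$

## 5 Performance guarantees at fixed rank

The upper bound in (1) follows by decomposing the residual row by row.

**Proposition 6.** *For $1<p<\infty$ and all $n,k\ge1$,*
$$
\kappa_p(n,k)\le C_k\,n^{1/q-c/(pq\sqrt k)}.
$$
*Moreover, $\kappa_\infty(n,k)\le C_k\,n^{1-1/(k+1)}$.*

**Proof.** Take $Y$ from Proposition 5 with $r=\lfloor\sqrt n\rfloor$. Both $Y$ and $X-Y$ are non-negative, and Proposition 1(c) does not depend on the rank. Hence
$$
\Theta_p^+(X)\le r^{1/q}\|Y\|_p+n^{1/q}\|X-Y\|_p\le\big(n^{1/(2q)}+C_k\,n^{1/q-\theta/(2p)}\big)\|X\|_p.
$$
Both exponents are at most $1/q-\theta/(2pq)$, and $\|X\|_p\le k\,\Omega_p(X)$ by Proposition 1(b).

For $p=\infty$, scale so that $\|X\|_\infty=1$ and apply Lemma 4. Let $Y$ equal $X$ on the rectangles of non-negative rank at most $2^k$, and zero elsewhere. The same argument gives $\Theta_\infty^+(X)\le(8k/\varepsilon)^k+n\varepsilon$. We conclude by taking $\varepsilon=n^{-1/(k+1)}$. ∎

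Both bounds in (1) hold with $\Theta_p$ in place of $\Omega_p$, since the proofs only use $\|X\|_p\le\Theta_p(X)$ and Proposition 3(a). For $p=2$, they therefore also describe the largest ratio between the non-negative nuclear norm and the usual nuclear norm.

## 6 Conclusion

We have shown that, under sign constraints on both factors, the relaxations of [1] can lose almost as much as the trivial row-by-row bound allows, even at fixed rank. For each $1<p<\infty$, the possible saving in the exponent has order exactly $1/\sqrt k$. The same quantity governs the best rate of approximation by non-negative factors.

Three questions remain open. For $p=\infty$, our bounds place the saving between orders $1/k$ and $1/\sqrt k$, and do not match. Our absolute constants are far apart, so the results identify the dependence on $k$ but not the exponent at any given rank. Finally, Lemma 1 maximizes over all rectangles, so Proposition 5 is an existence result, and an efficient algorithm attaining its rate is still to be found.

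## A Sampling rows and columns

We show that a one-sided bound on large product sets survives sampling, down to very small submatrices. The proof describes a set by a short random subsample and takes a union bound over subsamples, a device familiar from property testing [6].

**Lemma 6.** *Let $\mu$ be a probability measure, and let $g(x,y)$ be measurable with $|g|\le K$. Let $0<5\varepsilon\le K$, $n\ge2$ and $D=\max\{K/\varepsilon,\log n\}$. Assume that whenever $\mu(B)\ge1/n$, the set*
$$
A(B)=\{x:\mathbb E[g(x,y)\mid y\in B]>\varepsilon\}
$$
*has measure at most $1/n$. Draw $x_1,\dots,x_n,y_1,\dots,y_n$ independently from $\mu$. With probability at least $7/8$, the average of $g(x_i,y_j)$ over $I\times J$ is at most $5\varepsilon$ for all $I,J$ of size at least $D^C$.*

**Proof.** Let $\ell=\lceil\log_2n\rceil+10$, and define
$$
t_0=\lceil8D^2\log(8Dn)\rceil,\qquad t_1=\lceil Dt_0(\ell+1)\rceil,\qquad t_2=Dt_1\ell.
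$$
These are all at most $D^C$. For at most $n$ independent trials, each succeeding with probability at most $2/n$, and any integer $t\ge1$,
$$
\mathbb P(\text{at least }t\ell\text{ successes})\le\frac{2^{t\ell}}{(t\ell)!}\le e^42^{-t\ell}\le\frac{n^{-t}}{16}. \tag{9}
$$
For a set or sequence $I$ of row indices, let $g_I(y)$ be the average of $g(x_i,y)$ over $i\in I$.

*Rows.* For a sequence $I_0$ of $t_0$ indices, let $B_0=\{y:g_{I_0}(y)\ge3\varepsilon\}$. Condition on the points indexed by $I_0$, apply (9), and take a union bound over $I_0$. With probability at least $15/16$, every $I_0$ with $\mu(B_0)\ge1/n$ satisfies
$$
|\{i:x_i\in A(B_0)\}|<t_0(\ell+1). \tag{10}
$$

We claim that, on this event, $B_I=\{y:g_I(y)\ge4\varepsilon\}$ has measure less than $2/n$ for every set $I$ of size $t_1$. Suppose that $\mu(B_I)\ge2/n$, and sample $I_0$ from $I$ with replacement. By Hoeffding's inequality and Fubini's theorem, some choice of $I_0$ satisfies $|g_{I_0}-g_I|\le\varepsilon/2$ outside a set $F$ of measure at most $1/(4Dn)$.

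Then $B_0\supset B_I\setminus F$, so $\mu(B_0)\ge1/n$. Moreover, $g_I\ge5\varepsilon/2$ on $B_0\setminus F$. Hence
$$
\mathbb E[g_I(y)\mid y\in B_0]\ge\frac{5\varepsilon}2-\frac{2K}{4D}\ge2\varepsilon.
$$
At least $\varepsilon t_1/K\ge t_0(\ell+1)$ indices $i\in I$ must therefore have $x_i\in A(B_0)$. This contradicts (10) and proves the claim.

*Columns.* Condition on rows for which the claim holds. By (9) and a union bound, with probability at least $15/16$, each $B_I$ with $|I|=t_1$ contains fewer than $t_1\ell$ of the points $y_j$. For $|I|=t_1$ and $|J|\ge t_2$, the average over $I\times J$ is then at most $4\varepsilon+Kt_1\ell/|J|\le5\varepsilon$. For larger $I$, average this bound over its subsets of size $t_1$. ∎
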